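# Learning Queueing Networks from Anonymous Event Tables: Conservation Laws, Data Requirements, and Stable Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequence models trained on event tables promise queueing simulators that need no queueing expert. We determine how much data it takes to replace the expert's knowledge of what the queues are. The learner sees one stream of event labels, with no customer identifiers and no indication of what the labels mean. We show that the conservation laws defining the hidden queues can be recovered exactly, with error probability $\delta$, from $O(B^2\kappa\log(m/\delta))$ customers. Here $m$ is the number of event types, $B$ is the peak backlog, and $\kappa$ is the number of customers that linear algebra would need if identifiers were available. The bound holds for all arrival times, service times and scheduling policies, and for small $\delta$ it is minimax optimal up to a constant. For networks with Markov routing, short routes and comparable flows, the requirement is $mB^2$ up to logarithmic factors. We also give polynomial-time procedures that recover the routing graph. These laws cannot be left to a softmax Transformer: whatever its weights, the queue lengths it generates spread out at least as $\sqrt n$ over $n$ events. Once the laws are used to restart it, a sequence model becomes a stable simulator of a regenerative network, with long-run error controlled by its excess training loss.

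**Key words:** Stochastic modeling, Queueing networks, Sample complexity, Autoregressive sequence models, Simulation

## 1. Introduction

Queueing network models are used to plan and operate call centers, hospitals and factories. Building one begins with a step that is rarely written down: an expert decides what the queues are and how each recorded event changes them. Only then can service times be fitted or staffing rules compared.

Mittal, Zheng, Dong and Namkoong (2025) propose to dispense with the expert. They encode each event type as an arbitrary token, train a Transformer to predict the next row of an event table, and use it as a simulator. Their experiments are encouraging and raise two questions. The first, which they single out for future work, is how the amount of data required grows with the complexity of the network. The second is whether a small training loss implies accurate long-run behavior. Their long-run guarantee assumes that the trained model is already a mixture of positive recurrent processes.

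Both questions turn on one feature of event tables. In a stable system, certain signed sums of event counts, such as arrivals minus departures, stay small while all the others drift or diffuse. We call these sums *conservation laws*. A learner who is given only tokens must discover them, and a simulator must respect them. Our contributions are as follows.

**Optimal data requirements.** One anonymous table with $O(B^2\kappa\log(m/\delta))$ customers determines the conservation laws (Theorem 1). We assume only that the customers' event counts are i.i.d. The events may be interleaved by any policy, even one that knows the future. A matching lower bound holds for every learning method (Theorem 2). Under Markov routing we bound $\kappa$ above and below in terms of the rarest event type (Proposition 1).

**Recovery of the network.** Under Markov routing, the optimal rate is attained in polynomial time when degrees are bounded. For arbitrary degrees, $m$ linear programs and polynomially more data suffice (Theorem 3). The order in which labels first appear then yields the routing graph, under a connectivity condition (Proposition 2). For Jackson networks this gives steady-state and counterfactual guarantees from a single table (Corollary 1).

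**Consequences for sequence models.** No fixed softmax Transformer over a finite vocabulary generates a stable queue, however small its training loss (Theorem 4). Restarting it by means of the learned laws restores a long-run guarantee, with no assumption on the architecture (Theorem 5).

Our sample-size results concern the information needed to learn the structure of a system. We do not analyze gradient descent, and we do not claim that an arbitrary scheduling policy can itself be learned at this rate.

Section 2 discusses earlier work. Section 3 sets up the problem and Section 4 describes the algorithms. Section 5 gives their data and computational requirements. Section 6 turns to sequence models, Section 7 treats counterfactuals, and Section 8 concludes. All proofs are in the Appendix.

We write $1(\cdot)$ for an indicator and $u\cdot v$ for an inner product. Logarithms are natural. The letters $c$ and $C$ denote positive constants, which are universal unless stated otherwise.

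## 2. Related Work

Inference for partially observed queues has a long history, surveyed by Asanjarani et al. (2021). Gupta et al. (2025) estimate the topology of an infinite-server network from its population counts. Glynn and Mandjes (2027) identify Jackson networks from entry and exit records, partly by using customers who pass through the network alone. In these works the meaning of each observation is known and the service mechanism is specified. We assume neither.

Process and queue mining extract models from event logs, usually with case identifiers (Senderovich et al. 2015). Carmona and Cortadella (2010) derive Petri nets from linear constraints on the event counts of individual cases. For logs without identifiers, Ferreira and Gillblad (2009) propose an expectation-maximization procedure. Batu et al. (2004) and Seroussi et al. (2012) separate interleaved Markov sources under a stochastic model of the interleaving. Our interleaving is restricted only by its backlog.

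The closest precedent for our method is Rajeswaran and Narasimhan (2015). They apply principal component analysis to noisy snapshots of steady-state flows, round the result to cut vectors, and recover a graph up to 2-isomorphism. We borrow the idea of rounding to cut vectors. Conservation laws are also cointegrating vectors in the sense of Engle and Granger (1987). What is new here is a minimax-optimal finite-sample bound for a single stream under an arbitrary scheduler. Its proof adapts the cut-counting strategy of Karger (1999), with the lattice point bound of Regev and Stephens-Davidowitz (2023) in place of a count of cuts.

Hahn (2020) showed that a single token has little influence on soft attention over long inputs, and deduced limits on language recognition. Blumer et al. (2026) study whether the token frequencies generated by a Transformer converge. We use an estimate like Hahn's to bound the fluctuations of generated counts from below, by a change of measure in the spirit of Chatterjee (2019). Our restart bound combines regenerative simulation (Crane and Iglehart 1975) with a standard Hellinger argument. Related variance-dependent bounds appear in Dupuis et al. (2016) and Foster et al. (2024).

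## 3. Problem Formulation

An event table lists event types $E_1,E_2,\ldots$ from a set $\mathcal E$ of size $m\ge2$, together with their times. Let $N_n\in\mathbb Z_+^{\mathcal E}$ count the events of each type in the first $n$ rows. Every event belongs to a *job*, but the table does not say which.

**Assumption 1.** Jobs already in progress at the start of the table are arbitrary. The other jobs are numbered in the order of their first events. Job $j$ requires a finite set of events, with count vector $Y_j\in\mathbb Z_+^{\mathcal E}\setminus\{0\}$. The vectors $Y_1,Y_2,\ldots$ are i.i.d. copies of a vector $Y$.

Nothing else is assumed about the order or timing of events. There are two natural choices of job.

- **Customers.** This covers multiclass and fork–join networks with i.i.d. routes. It allows any time-varying total arrival rate, any service times, any number of servers and any service discipline.
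- **Regeneration cycles.** This covers classically regenerative systems, including those with abandonment or state-dependent routing. The backlog defined below is then of the order of the longest cycle.

Let $S_j=Y_1+\cdots+Y_j$, and let $J(n)$ be the number of numbered jobs begun by row $n$. Let $U_n$ count the events still required after row $n$ by jobs that have begun. Then

$$N_n=U_0+S_{J(n)}-U_n. \tag{1}$$

The *backlog* is $\|U_n\|_1$. In a single queue it is the number of customers present.

The learner observes a finite prefix of the table, whose length may be random. Given integers $k,B\ge1$, let $\mathcal B$ be the event that at least $k$ numbered jobs begin in this prefix and that the backlog is at most $B$ throughout it. We bound the probability that $\mathcal B$ occurs and the learner errs, so no stationarity or mixing condition is needed.

The space of *conservation laws* and the *spanning number* are

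$$\mathcal V=\{v\in\mathbb R^{\mathcal E}: v\cdot Y=0\text{ a.s.}\},\qquad \kappa=\mathbb E\big[\min\{j:Y_1,\ldots,Y_j\text{ span }\mathcal V^\perp\}\big].$$

We have $1\le\kappa<\infty$, because finitely many atoms of $Y$ span $\mathcal V^\perp$. With job identifiers, Gaussian elimination would find $\mathcal V$ after $\kappa$ jobs on average. Our target is $\mathcal V_1=\mathcal V\cap\{-1,0,1\}^{\mathcal E}$, which contains the balance vector of every queue.

Some results use a network structure.

**Assumption 2.** There are buffers $1,\ldots,d$ and an outside node $0$. An event of type $e$ moves one customer from node $e^-$ to node $e^+$. The resulting directed multigraph is strongly connected. Neither $d$ nor the graph is known.

Let $A_{ie}=1(e^+=i)-1(e^-=i)$ for $1\le i\le d$. The vector of queue lengths is then $Q_n=Q_0+AN_n$.

We say that the network has *Markov routing* if jobs are customers and each route is a Markov chain run from $0$ until its return to $0$, with positive probability on every edge. In that case let $p=\min_e\mathbb P(\text{a route uses }e)$. Let $R$ be the largest expected number of remaining events in a route, over all starting nodes including $0$.

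## 4. Methodology

### 4.1. Learning the conservation laws

Define $\|v\|_*=\max_n|v\cdot N_n|$, where the maximum is over the observed rows. By (1), on $\mathcal B$,

$$|v\cdot N_n-v\cdot S_{J(n)}|\le 2B\|v\|_\infty\quad\text{for all }v. \tag{2}$$

Thus every $v\in\mathcal V_1$ has $\|v\|_*\le 2B$. The following two algorithms use only the labels and the number $B$.

**Algorithm 1 (Range test).** Return all $v\in\{-1,0,1\}^{\mathcal E}$ with $\|v\|_*\le2B$.

**Algorithm 2 (Linear programming).** Set $\mathcal F=\emptyset$. For each $e\in\mathcal E$, in a fixed order:

1. Look for a real vector $v$ supported on $\mathcal F\cup\{e\}$ with $v_e=1$ and $\|v\|_*\le2B$.
2. If there is one, round it to the nearest integer vector and output the result. Otherwise add $e$ to $\mathcal F$.

### 4.2. From conservation laws to a network

Different graphs can have the same conservation laws. When the system starts empty, the order of first appearances supplies further information.

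**Algorithm 3 (Reconstruction).** The input is the table and a matrix whose rows are a basis of the row space of $A$.

1. Go through the event types in order of first appearance. Keep a type if its column is linearly independent of the columns already kept.
2. Express the column of each remaining type $e$ in terms of the kept columns. Let $\Pi_+$ and $\Pi_-$ list the kept types with coefficients $+1$ and $-1$, each in order of first appearance. Append $e$ to $\Pi_-$.
3. Start from disjoint directed edges, one per type. For each $e$ in step 2, join each of its two lists head to tail, and give the two paths a common start and a common end. An empty list is a single node.
4. In each connected piece, mark the origin of the earliest type as the root.

### 4.3. Example

Consider two queues in tandem, where $y$ is an arrival, $z$ a transfer and $x$ a departure. Here $Y=(1,1,1)$ and $\kappa=1$, and $\mathcal V$ consists of the vectors whose entries sum to zero. This space does not reveal the order of the three events. Algorithm 3 keeps $y$ and $z$, and finds that the column of $x$ is minus the sum of their columns. It joins $(y,z,x)$ into a closed path rooted at the origin of $y$, which is the tandem network.

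## 5. Data and Computational Requirements

### 5.1. Data requirements

We now state the main result.

**Theorem 1.** *Suppose Assumption 1 holds, $0<\delta<1$, and*

$$k\ge C B^2\kappa\log(m/\delta).$$

*Then the probability that $\mathcal B$ occurs and Algorithm 1 does not return exactly $\mathcal V_1$ is at most $\delta$. One may take $C=20000$.*

The algorithm tests $3^m$ vectors, so a direct union bound would cost a factor $m$ rather than $\log m$. The saving comes from integrality. False laws that are hard to reject are short vectors in an integral lattice, and such a lattice has few short vectors.

The next result applies to every learning method, including methods that use timestamps.

**Theorem 2.** *There are constants $c,B_0,\delta_0>0$ with the following property. Let $m\ge5$, $0<p\le1/m$, $B\ge B_0$ and $\delta\le\delta_0$. There are two stable networks with Markov routing, Poisson arrivals and exponential servers, both started empty, such that:*

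1. *Each has $m$ event types, smallest usage probability $p$, $R\le2$, and $\kappa\le2/p+2m\log m$.*
2. *Suppose an estimator sees the table up to the $k$th arrival and satisfies $\mathbb P(\mathcal B,\ \text{output}\ne\mathcal V_1)\le\delta$ in both networks. Then $k\ge cB^2p^{-1}\log(1/\delta)$.*

Given $\kappa_0\ge4m\log m$, take $p=4/\kappa_0$. For $\delta\le\min\{\delta_0,1/m\}$, the two theorems show that the minimax number of jobs, over systems with spanning number at most $\kappa_0$, is

$$\Theta\big(B^2\kappa_0\log(1/\delta)\big).$$

In this worst-case sense, about $B^2$ anonymous customers do the work of one identified customer. A backlog of order $o(\sqrt k)$ always permits consistent recovery, while a backlog of order $\sqrt k$ need not.

We next express $\kappa$ in terms of the network.

**Proposition 1.** *Under Markov routing, $\mathcal V$ is the row space of $A$, and*

$$\frac1p\le\kappa\le\frac{4R(1+\log m)}{p}.$$

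Suppose that $R$ is bounded and $p$ is of order $1/m$, so that routes are short and no event type is unusually rare. Then $O(mB^2\log m\log(m/\delta))$ customers suffice, and $\Omega(mB^2\log(1/\delta))$ can be necessary. Up to logarithms, the requirement is **linear in the number of event types and quadratic in the backlog**. The service distributions, the number of servers and the policy matter only through $B$.

### 5.2. Computational requirements

Suppose routing is Markov and each buffer meets at most $D$ event types. It is then enough to test the vectors with at most $D$ nonzero entries, since the rows of $A$ are among them. For fixed $D$, Algorithm 1 therefore finds $\mathcal V$ in polynomial time at the rate of Theorem 1. Algorithm 2 runs in polynomial time for all degrees.

**Theorem 3.** *Suppose routing is Markov and $k\ge Cm^3B^2p^{-1}\log(mB/(p\delta))$. Then the probability that $\mathcal B$ occurs and Algorithm 2 does not return a basis of $\mathcal V$ is at most $\delta$.*

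To describe the output of Algorithm 3, ignore edge directions for a moment. A *block* is a maximal set of edges any two of which lie on a common simple cycle. A loop is a block by itself. The *root* of a block is its node nearest to $0$. A block rooted at a buffer is a *closed detour*, which customers can enter and leave only through that buffer.

**Proposition 2.** *Suppose Assumption 2 holds, the system starts empty, and every event type appears in the table. Then Algorithm 3 returns the blocks of the network, with the correct edge directions and roots. Moreover:*

1. *If there are no closed detours, merging the roots gives the network.*
2. *With or without closed detours, the network can be found in polynomial time if each block has an event that occurs while no other customer is present.*

Every type does appear whenever Algorithm 1 succeeds, provided each type has positive probability, because the unit vector of an absent type would pass the test. Once the network is known, $Q_n=AN_n$ gives every queue length at every row. Any procedure designed for a known network can then be run on the same table.

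## 6. Theoretical Insights on Sequence Models

### 6.1. Transformers do not generate stable queues

Consider a model that generates tokens from finite vocabularies with conditional laws $q_t(\cdot\mid z_{1:t-1})$. Each row of the table uses $r$ tokens. One of them, at a fixed position, is the event type, and the others may encode a discretized time or a customer class. For $i<t$, let

$$\Gamma_{ti}=\max\big|\log q_t(y\mid z)-\log q_t(y\mid z')\big|,$$

where the maximum is over all $y$ and all histories $z,z'$ that differ only at position $i$. The model has *bounded influence* if, for some $\Lambda<\infty$,

$$q_t(y\mid z)\ge e^{-\Lambda}\quad\text{and}\quad\sum_{i<t}\Gamma_{ti}\le\Lambda\qquad\text{for all }t,y,z. \tag{3}$$

The constant $\Lambda$ need not be small.

By a *Transformer* we mean the following model. The input $x_t^0$ is a token embedding plus a bounded positional encoding. Each of finitely many layers computes $x_t^\ell$ as a locally Lipschitz function of $x_t^{\ell-1}$ and of finitely many attention outputs

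$$\sum_{s\le t}\alpha_{ts}\,\mathsf v(x_s^{\ell-1}),\qquad \alpha_{ts}\propto\omega_{ts}\exp\big(\mathsf q(x_t^{\ell-1})\cdot O_{ts}\,\mathsf k(x_s^{\ell-1})\big).$$

The maps $\mathsf q,\mathsf k,\mathsf v$ are locally Lipschitz. The matrices $O_{ts}$ are uniformly bounded, and the weights $\omega_{ts}\ge0$ are arbitrary with $\omega_{tt}>0$. Neither depends on the tokens. For each kind of token, the output is a softmax of a locally Lipschitz function of the last layer. This definition includes the usual regularized layer normalization, rotary encodings, distance biases and sliding windows.

**Lemma 1.** *Every Transformer has bounded influence.*

**Theorem 4.** *Suppose a model satisfies (3), and let $\widehat N_n$ count its first $n$ generated events. For every nonconstant $a\in\mathbb Z^{\mathcal E}$,*

$$\sup_x\ \mathbb P(a\cdot\widehat N_n=x)\le\frac{C(\Lambda,r)}{\sqrt n}.$$

Take $a$ to be a row of $A$. The expected fraction of the first $n$ rows at which the generated queue length lies in a fixed finite set is then $O(n^{-1/2})$. In an M/M/1 queue with load $\rho<1$, a fraction $(1-\rho)/2$ of the rows leave the system empty. For every Transformer that fraction tends to zero.

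Assumption 4 of Mittal et al. (2025) requires the learned law to be an exact mixture of the underlying recurrent laws. Theorem 4 shows that, for their architecture with discretized times, the long-run conclusion fails along with that assumption, by an amount that no reduction in loss can shrink. This does not contradict their experiments, which concern horizons of several hundred events. The theorem does not cover their exponential time head, hard masking, or models that are given the queue lengths as inputs.

### 6.2. Restarting restores a long-run guarantee

Suppose the network starts empty and its cycles between successive returns to the empty state are i.i.d. Let $\tau$ be the number of rows in a cycle, and assume $\mathbb E\tau^2<\infty$. Once $A$ has been learned, the table can be cut into cycles at the rows where $AN_n=0$.

**Algorithm 4 (Restarted generation).** Train any sequence model on the cycles, truncated at $H$ rows. Then repeat the following steps independently.

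1. Clear the context. Generate rows until $A\widehat N_n=0$ for some $n\ge1$, or until $H$ rows have been produced.
2. Append these rows to the output if they end with an empty system and no queue was ever negative. Otherwise discard them.

Let $P$ be the law of a true cycle truncated at $H$ rows, and let $\widehat P$ be the law of the output of step 1. Define the excess loss per event and the truncation error by

$$\varepsilon=\frac{\mathrm{KL}(P\,\|\,\widehat P)}{\mathbb E\tau},\qquad\zeta_H=\frac{\mathbb E[\tau\,1(\tau>H)]}{\mathbb E\tau}.$$

Let $h_n\in[0,1]$ be a function of the current cycle up to row $n$, such as the indicator that a queue exceeds some level. Write $\bar h$ for its true long-run average over rows. Its asymptotic variance is $\sigma_h^2=\mathbb E\big[(\sum_{n\le\tau}(h_n-\bar h))^2\big]/\mathbb E\tau$.

**Theorem 5.** *If $H\varepsilon\le1/64$ and $\zeta_H\le1/4$, then Algorithm 4 produces an infinite regenerative table with nonnegative, bounded queue lengths. Its long-run average $\widehat h$ exists almost surely, and*

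$$|\widehat h-\bar h|\le\underbrace{4\sigma_h\sqrt\varepsilon+2H\varepsilon}_{\text{training error}}+\underbrace{2\zeta_H}_{\text{truncation error}}.$$

For a fixed system, training loss therefore does govern long-run accuracy once the conservation laws are enforced. Mittal et al. (2025) note that generation can be restarted from a state computed by the user. Section 5 shows how to learn that computation from the data.

## 7. Simulating Counterfactuals

Large networks rarely empty, which limits the use of Theorem 5. For Jackson networks we can avoid regeneration, and we can also predict the effect of changes that were never observed.

**Corollary 1.** *Consider a Jackson network of single-server stations with no closed detours and all loads at most $1-\gamma$. It starts empty and is observed, with timestamps, until its $k$th arrival. Let $\epsilon,\delta\in(0,1/2)$ and suppose*

$$k\ge\frac{Cm^5R^2}{p\,\epsilon^2\gamma^2}\log^5(k/\delta).$$

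*A polynomial-time learner is given only the anonymous table and the numbers $k,R,\gamma,\epsilon,\delta$. With probability at least $1-\delta$, it returns a stable Jackson network with the correct graph, whose stationary law is within $\epsilon$ of the true one in total variation.*

*On the same event, this remains true after any event rates are multiplied by the same positive factors in both networks, provided the true loads stay at most $1-\gamma$.*

We have not optimized the power of $m$. The factor $(\epsilon\gamma)^{-2}$ is the familiar cost of estimating a load to accuracy $\epsilon\gamma$, which an expert who knew the network would also pay.

## 8. Conclusion

The queues hidden in an anonymous event table can be found without modeling arrivals, service or scheduling. Relative to a table with identifiers, the worst-case cost is quadratic in the backlog. An unmodified Transformer cannot maintain the same structure over long horizons, and supplying it turns a bound on training loss into a bound on long-run error.

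Two questions remain open. We do not know whether the optimal rate can be attained in polynomial time when degrees are unbounded. We also treat state-dependent routing only through regeneration cycles, and a bound in terms of queue lengths would be preferable there.

## References

Asanjarani A, Nazarathy Y, Taylor P (2021) A survey of parameter and state estimation in queues. *Queueing Systems* 97.

Batu T, Guha S, Kannan S (2004) Inferring mixtures of Markov chains. *COLT*.

Blumer K, Juan DC, Kleinberg J, Kumar R, Rashtchian C, Tomkins A (2026) Asymptotic behavior of Transformers. arXiv:2610.19358.

Carmona J, Cortadella J (2010) Process mining meets abstract interpretation. *ECML PKDD*.

Chatterjee S (2019) A general method for lower bounds on fluctuations of random variables. *Ann. Probab.* 47.

Crane MA, Iglehart DL (1975) Simulating stable stochastic systems: III. *Oper. Res.* 23.

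Dupuis P, Katsoulakis MA, Pantazis Y, Plecháč P (2016) Path-space information bounds for uncertainty quantification and sensitivity analysis of stochastic dynamics. *SIAM/ASA J. Uncertain. Quantif.* 4.

Engle RF, Granger CWJ (1987) Co-integration and error correction. *Econometrica* 55.

Ferreira DR, Gillblad D (2009) Discovering process models from unlabelled event logs. *BPM*.

Foster DJ, Block A, Misra D (2024) Is behavior cloning all you need? *NeurIPS*.

Glynn PW, Mandjes M (2027) Inference of Jackson networks from end-to-end data. arXiv:2612.50664.

Gupta H, Mandjes M, Ravner L, Wang J (2025) Uncovering the topology of an infinite-server queueing network from population data. arXiv:2506.07057.

Hahn M (2020) Theoretical limitations of self-attention in neural sequence models. *Trans. Assoc. Comput. Linguist.* 8.

Karger DR (1999) Random sampling in cut, flow, and network design problems. *Math. Oper. Res.* 24.

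Mittal D, Zheng S, Dong J, Namkoong H (2025) Data-driven stochastic modeling using autoregressive sequence models: Translating event tables to queueing dynamics. arXiv:2509.05839.

Pruitt WE (1981) The growth of random walks and Lévy processes. *Ann. Probab.* 9.

Rajeswaran A, Narasimhan S (2015) Network topology identification using PCA and its graph theoretic interpretations. arXiv:1506.00438.

Regev O, Stephens-Davidowitz N (2023) A simple proof of a reverse Minkowski theorem for integral lattices. arXiv:2306.03697.

Senderovich A, Weidlich M, Gal A, Mandelbaum A (2015) Queue mining for delay prediction in multi-class service processes. *Information Systems* 53.

Seroussi G, Szpankowski W, Weinberger MJ (2012) Deinterleaving finite memory processes via penalized maximum likelihood. *IEEE Trans. Inform. Theory* 58.

# Appendix

## A. Proofs for Section 5

### A.1. Proof of Theorem 1

We use two lemmas. The first is a standard exit-time estimate (compare Pruitt 1981).

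**Lemma 2.** *Let $\xi_1,\xi_2,\ldots$ be i.i.d. with $|\xi_1|\le b$ and $\mathbb E\xi_1^2=s^2$. Then*

$$\mathbb P\Big(\max_{j\le k}|\xi_1+\cdots+\xi_j|\le b\Big)\le2\exp\Big(-\frac{ks^2}{30b^2}\Big).$$

*Proof.* We may assume $s>0$ and, changing signs if necessary, $\mathbb E\xi_1\ge0$. Start the walk $X_j$ anywhere in $[-b,b]$, and let $T$ be its exit time from this interval. Before $T$, the process $(X_j+b)^2$ has drift $2(X_j+b)\mathbb E\xi_1+s^2\ge s^2$. Up to and including $T$ it is at most $9b^2$. Optional stopping gives $\mathbb ET\le9b^2/s^2$.

Hence $\mathbb P(T>\ell)\le1/2$ for $\ell=\lceil18b^2/s^2\rceil\le19b^2/s^2$. The Markov property gives $\mathbb P(T>k)\le2^{1-k/\ell}$, and $19/\log2<30$. ∎

**Lemma 3 (Regev and Stephens-Davidowitz 2023, Theorem 1.1).** *Suppose all inner products in a Euclidean lattice of rank $r$ are integers. For each integer $i\ge1$, the lattice has at most $2\binom{r+2i-2}{2i-1}$ vectors of squared length $i$.*

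For $r\le m$ and $m\ge2$, this bound is at most $2r^{2i-1}\le m^{2i}$.

**Step 1: Removing the scheduler.** On $\mathcal B$, every element of $\mathcal V_1$ passes the test, by (2). Also $\|Y_j\|_1\le B+1\le2B$ for all $j\le k$, since after its first event the rest of a job is in the backlog. The count $J(n)$ takes every value $j\le k$. So if some $v\in\{-1,0,1\}^{\mathcal E}\setminus\mathcal V$ passes the test, then (2) gives

$$\max_{j\le k}|v\cdot S_j|\le4B. \tag{4}$$

These conclusions involve only $Y_1,\ldots,Y_k$.

**Step 2: Truncation.** Put $L=\lceil4\kappa\rceil\le5\kappa$ and $q=\mathbb P(\|Y\|_1>2B)$. If $q>1/(4L)$, then $\mathbb P(\mathcal B)\le e^{-k/(4L)}\le\delta$ and we are done.

Otherwise, let $\mathbb P'$ be the law under which the $Y_j$ are i.i.d. with the distribution of $Y$ conditioned on $\|Y\|_1\le2B$. By Step 1, the error probability is at most the $\mathbb P'$-probability that (4) holds for some $v\in\{-1,0,1\}^{\mathcal E}\setminus\mathcal V$.

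Let $\mathcal A$ be the event that $Y_1,\ldots,Y_L$ span $\mathcal V^\perp$. Markov's inequality gives $\mathbb P(\mathcal A)\ge3/4$. Therefore $\mathbb P'(\mathcal A)\ge3/4-Lq\ge1/2$.

**Step 3: Counting false laws.** Let $\mathcal L=\mathbb Z^{\mathcal E}/(\mathcal V\cap\mathbb Z^{\mathcal E})$. The event (4) and the quantities

$$\sigma^2(v)=\mathbb E'(v\cdot Y_1)^2,\qquad G(v)=\sum_{j\le L}(v\cdot Y_j)^2$$

depend only on the class of $v$ in $\mathcal L$. On $\mathcal A$, the map $v\mapsto(v\cdot Y_1,\ldots,v\cdot Y_L)$ is injective on $\mathcal L$. Its image is a sublattice of $\mathbb Z^L$ of rank at most $m$, in which the image of $v$ has squared length $G(v)$.

Put $\beta=\log(3m^2/\delta)$. By Lemma 3, on $\mathcal A$,

$$\sum_{v\in\mathcal L\setminus\{0\}}e^{-\beta G(v)}\le\sum_{i\ge1}(\delta/3)^i\le\delta/2.$$

Now take conditional expectations given $\mathcal A$. Since $\mathbb E'[G(v)\mid\mathcal A]\le2L\sigma^2(v)$, Jensen's inequality yields

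$$\sum_{v\in\mathcal L\setminus\{0\}}e^{-2L\beta\sigma^2(v)}\le\delta/2. \tag{5}$$

**Step 4: Union bound.** For $v\in\{-1,0,1\}^{\mathcal E}$ we have $|v\cdot Y_j|\le2B$ under $\mathbb P'$. Lemma 2 with $b=4B$ bounds the probability of (4) by $2\exp(-k\sigma^2(v)/(480B^2))$.

Since $\beta\le4\log(m/\delta)$ and $L\le5\kappa$, the hypothesis with $C=20000$ gives $k/(480B^2)\ge2L\beta$. Sum over the nonzero classes that contain such a $v$. By (5), the total is at most $\delta$. ∎

### A.2. Proof of Theorem 2

**The two networks.** Customers arrive in a Poisson stream of rate $1$. Arrivals to queue $i\in\{1,2\}$ have rate $p$ and label $a_i$. All other customers leave at once, producing a single event whose type is uniform on $m-4$ further labels. Each of these labels has probability at least $1/m$.

Each queue has one exponential server of rate $p(1+1/B)$, which opens at time $t_0=B/(4p)$. In the first network, label $d_i$ marks a departure from queue $i$. In the second it marks a departure from queue $3-i$. The sets $\mathcal V_1$ differ, since the count of $a_1$ minus the count of $d_1$ is a conservation law only in the first.

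The routes span $\mathcal V^\perp$ once every kind of customer has appeared. The coupon collector bound gives $\kappa\le2/p+m(1+\log m)$, which proves part 1.

**A coupling.** Drive both networks by the same arrivals and the same Poisson processes of potential departures. Let $X_i(t)$ count arrivals labeled $a_i$, and let $D_i(t)$ count potential departures labeled $d_i$. Let $\mathcal T$ be the event that, for $i=1,2$ and all $t\le4k$,

$$|X_i(t)-pt|\le B/10,\qquad|D_i(t)-p(t-t_0)^+|\le B/10.$$

On $\mathcal T$, all four differences $X_i(t)-D_j(t)$ lie in $[B/20,9B/20]$ for $t_0\le t\le4k$. Before $t_0$ they lie in $[0,9B/20]$. So neither network loses a potential departure, the two tables agree up to time $4k$, and both backlogs stay below $B$.

**The probability of agreement.** Let $\Pi$ be a Poisson process of rate $p$ or $p(1+1/B)$. The law of

$$B^{-1}\big(\Pi(B^2u/p)-B^2u\big),\qquad0\le u\le1,$$

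does not depend on $p$. As $B\to\infty$ it converges to Brownian motion with drift $0$ or $1$. Hence there are $q\in(0,1)$ and $B_0$ such that, for $B\ge B_0$, it stays in $(-1/20,1/20)$ and ends with a prescribed sign with probability at least $q$.

On successive time intervals of length $B^2/p$, prescribe the sign opposite to the current deviation. The deviation is then at most $B/20$ at the endpoints and at most $B/10$ throughout. The four processes are independent, so $\mathbb P(\mathcal T)\ge q^{4(1+4pk/B^2)}$.

The single-event customers are independent of $\mathcal T$ and arrive at rate at least $1/2$. By Markov's inequality, $k$ of them arrive by time $4k$ with probability at least $1/2$.

When both events occur, $\mathcal B$ holds in both networks and the estimator sees the same data. Using the same internal randomness in both, it errs in at least one. Therefore

$$2\delta\ge\tfrac12\,q^{4+16pk/B^2}.$$

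With $\delta_0=(q^4/4)^2$, this gives $k\ge B^2\log(1/\delta)/(32p\log(1/q))$. ∎

### A.3. Proof of Proposition 1

**Lemma 4.** *Suppose routing is Markov. For every $u\in\mathbb R^{\mathcal E}$ there is a vector $w$, with $w-u$ in the row space of $A$, such that for all $\eta>0$,*

$$\mathbb P(|u\cdot Y|\ge\eta/2)\ge\tfrac12\,\mathbb P(\text{the route uses an edge }e\text{ with }|w_e|\ge\eta).$$

*Proof.* Let $g(i)$ be a median of the sum of $u$ over the remaining route from buffer $i$, and put $g(0)=0$. Define $w_e=u_e+g(e^+)-g(e^-)$.

After $l$ edges of the route, let $I_l$ be the current node and let $Z_l$ be the sum of $u$ so far. Let $M_l$ be the conditional probability of $\{|u\cdot Y|\ge\eta/2\}$ given these edges.

We claim that $M_l<1/2$ implies $|Z_l+g(I_l)|<\eta/2$. This is immediate at the start and at the end of the route. At a buffer, the interval $(-Z_l-\eta/2,\,-Z_l+\eta/2)$ carries more than half the law of the remaining sum, so it contains every median. This proves the claim.

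The values of $w$ along the route are the increments of $Z_l+g(I_l)$. A route that uses an edge with $|w_e|\ge\eta$ must therefore have $\max_lM_l\ge1/2$. By Doob's maximal inequality, this has probability at most $2M_0$. ∎

Routes are closed walks, so $AY=0$ and the row space of $A$ lies in $\mathcal V$. If $u$ is outside the row space, then $w\ne0$, and Lemma 4 gives $\mathbb P(u\cdot Y\ne0)\ge p/2$. Thus $\mathcal V$ equals the row space.

Routes cannot span $\mathcal V^\perp$ until every edge has been used, so $\kappa\ge1/p$.

For the upper bound, let $\mathcal U$ be the orthogonal complement of the routes seen so far, and suppose $r=\dim\mathcal U-\dim\mathcal V\ge1$. For $|\mathcal J|<r$, the space $\mathcal V+\mathbb R^{\mathcal J}$ has smaller dimension than $\mathcal U$. There are finitely many such spaces, so some $u\in\mathcal U$ lies in none of them. The corresponding $w$ then has at least $r$ nonzero entries.

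A route traverses the support of $w$ at least $rp$ times on average. Given that it does so at all, it does so at most $1+R\le2R$ times on average. So it meets the support with probability at least $rp/(2R)$. Lemma 4, with $\eta$ the smallest nonzero $|w_e|$, gives $\mathbb P(u\cdot Y\ne0)\ge rp/(4R)$.

Each new route therefore reduces $\dim\mathcal U$ with at least this probability. Hence $\kappa\le\sum_{r=1}^m4R/(rp)\le4R(1+\log m)/p$. ∎

### A.4. Proof of Theorem 3

Run Algorithm 2 with the ideal test $v\in\mathcal V$ in place of $\|v\|_*\le2B$, and let $\mathcal F^*$ be its final set. This set is deterministic and supports no nonzero element of $\mathcal V$. For $e\notin\mathcal F^*$, let $a^e$ be the unique vector found at step $e$.

Restriction to the coordinates outside $\mathcal F^*$ is injective on $\mathcal V$, and the vectors $a^e$ show that it is onto. So these coordinates index a basis of the columns of $A$, that is, a spanning tree. The $a^e$ are the signed fundamental cuts of this tree. They have entries in $\{-1,0,1\}$ and form a basis of $\mathcal V$.

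It suffices to show that on $\mathcal B$, outside an event of probability $\delta$,

$$\|u\|_*>8B\|u\|_\infty\quad\text{for every nonzero }u\text{ supported on }\mathcal F^*. \tag{6}$$

Indeed, (6) implies by induction that the actual run follows the ideal one. If $e\in\mathcal F^*$, then (6) makes the linear program infeasible. If $e\notin\mathcal F^*$, then $a^e$ is feasible by (2). Any feasible $v$ has $\|v-a^e\|_*\le4B$, so (6) gives $\|v-a^e\|_\infty<1/2$, and rounding returns $a^e$.

Suppose that $\mathcal B$ holds and (6) fails for some $u$ with $\|u\|_\infty=1$. By (2), $|u\cdot S_j|\le10B$ for all $j\le k$. Round each entry of $u$ to the nearest multiple of $1/k$, obtaining $u'$ with $\|u'\|_\infty=1$. Since $\|S_j\|_1\le2Bk$, we get $|u'\cdot S_j|\le11B$ for all $j\le k$. There are at most $(2k+1)^m$ possible vectors $u'$.

Fix one, choose $f\in\mathcal F^*$ with $|u'_f|=1$, and let $w$ be the vector that Lemma 4 associates with $u'$. The signed sum of $w$ around the fundamental cycle of $f$ equals that of $u'$, which is $\pm1$. So $|w_e|\ge1/m$ for some $e$, and $\mathbb P(|u'\cdot Y|\ge1/(2m))\ge p/2$.

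Let $\xi_j$ be $u'\cdot Y_j$ clipped to $[-2B,2B]$. Then $\mathbb E\xi_j^2\ge p/(8m^2)$, and on $\mathcal B$ no clipping occurs for $j\le k$. Lemma 2 with $b=11B$ bounds the failure probability by

$$2(2k+1)^m\exp\big(-ckp/(m^2B^2)\big).$$

This is at most $\delta$ when the constant in the hypothesis is large enough. ∎

### A.5. Proof of Proposition 2

**The blocks.** The input matrix has the same column dependencies as $A$. Since the system starts empty, the origin of a newly appearing type is either $0$ or a node that has already been visited. By induction, the kept types form a tree on the visited nodes, directed away from $0$, and a new type is kept exactly when its destination is new. Along each directed path of this tree, first appearances occur in increasing order.

For a type $e$ that is not kept, let $z$ be the last common node of the tree paths from $0$ to $e^-$ and to $e^+$. The column of $e$ is the sum of the columns along the path from $z$ to $e^+$, minus the sum along the path from $z$ to $e^-$. So $\Pi_+$ and $\Pi_-$ both lead from $z$ to $e^+$, and every identification made in step 3 holds in the true graph.

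The true graph is thus a quotient of the constructed graph, so every circulation of the constructed graph is a true circulation. Conversely, step 3 makes each fundamental cycle a circulation of the constructed graph, and these cycles span the true circulations.

The two graphs therefore have the same circulations, and hence the same cycles, blocks and ranks. A block of rank $r$ is connected and has $r+1$ nodes in each graph, so the quotient map is bijective on it. Step 3 joins only edges that lie on a common cycle. The constructed graph is therefore the disjoint union of the blocks.

Every path from $0$ enters a block through its root, so the earliest event of a block leaves from its root. This proves the first assertion and part 1.

**Locating the roots.** Each buffer $j$ is a non-root node of exactly one block. Let $y_j$ be the net flow into $j$ along the edges of that block, which can now be computed at every row. It equals the number of customers at $j$ or at nodes that $j$ separates from $0$.

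Fix a block with root $u$, and consider the buffers $j$ for which $y_j\ge1$ just before every event of the block. This set contains $u$, if $u\ne0$, and all buffers that separate $u$ from $0$. The first event of the block excludes its non-root nodes. An event of the block that occurs with no other customer present excludes all remaining buffers.

So $u=0$ if the set is empty. Otherwise $u$ is the member of the set that was added to the tree last. This proves part 2. ∎

## B. Proofs for Section 6

### B.1. Proof of Lemma 1

In this proof, constants depend on the model but not on the position or the input.

Attention outputs are averages. By induction on $\ell$, all the vectors $x_t^\ell$ therefore lie in fixed compact sets. On these sets every map is Lipschitz and every attention score is bounded in absolute value by some $c$. Hence $\alpha_{ts}\le e^{2c}\bar\omega_{ts}$, where $\bar\omega_{ts}=\omega_{ts}/\sum_{u\le t}\omega_{tu}$.

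Let $D^\ell_{ti}$ be the largest change in $x_t^\ell$ caused by changing token $i$. Consider an attention output $o=\sum_s\alpha_{ts}\mathsf v_s$. Its derivative with respect to $\mathsf v_s$ is $\alpha_{ts}$ times the identity. Its derivative with respect to the $s$th score is $\alpha_{ts}(\mathsf v_s-o)$. Interpolating linearly between two sets of scores and values gives

$$D^\ell_{ti}\le C\Big(D^{\ell-1}_{ti}+\sum_{\text{heads}}\ \sum_{s\le t}\bar\omega_{ts}D^{\ell-1}_{si}\Big).$$

Sum over $i$ and use $\sum_s\bar\omega_{ts}=1$. This shows that $\sup_t\sum_iD^\ell_{ti}$ grows by at most a constant factor per layer. It is finite for $\ell=0$, since $x_t^0$ depends only on token $t$. The output logits are bounded and log-softmax is Lipschitz, so (3) follows. ∎

### B.2. Proof of Theorem 4

In this proof, constants depend only on $\Lambda$ and $r$. Let $P$ be the probability mass function of the first $rn$ tokens, and put $W=a\cdot\widehat N_n$. Choose types $e,f$ with $\Delta=a_f-a_e>0$.

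By (3), $\sum_{i<t\le rn}\Gamma_{ti}\le rn\Lambda$. So there is a set $\mathcal I$ of at least $n/2$ event-type positions with

$$\sum_{t:\,i<t\le rn}\Gamma_{ti}\le2r\Lambda\qquad\text{for all }i\in\mathcal I. \tag{7}$$

When $z_i=f$, let $z^i$ be the sequence $z$ with that token replaced by $e$. Define

$$\xi_i=1(z_i=e)-1(z_i=f)\frac{P(z^i)}{P(z)},\qquad\Xi=\sum_{i\in\mathcal I}\xi_i,\qquad M=\sum_{i\in\mathcal I}1(z_i=e).$$

**Step 1: Summation by parts.** Since $W(z)=W(z^i)+\Delta$, the change of variable $z\mapsto z^i$ gives

$$\mathbb E[\xi_i\,1(W\le x)]=\mathbb P(z_i=e,\ x-\Delta<W\le x).$$

Summing over $\mathcal I$ and applying the Cauchy–Schwarz inequality,

$$\mathbb E[M\,1(W=x)]\le\sqrt{\mathbb E\,\Xi^2}. \tag{8}$$

**Step 2: The second moment.** For $i<j$ in $\mathcal I$, the same change of variable gives

$$\mathbb E[\xi_i\xi_j]=\sum_{z:\,z_i=z_j=f}\frac{P(z^i)P(z^j)}{P(z)}-\mathbb P(z_i=z_j=e). \tag{9}$$

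Factor the summand over positions. At position $t$, write $q,q',q''$ for the conditional laws given the histories of $z,z^i,z^j$. For $t>j$ and every history,

$$\sum_y\frac{q'(y)q''(y)}{q(y)}=1+\sum_yq(y)\Big(\frac{q'(y)}{q(y)}-1\Big)\Big(\frac{q''(y)}{q(y)}-1\Big)\le\exp\big(C\,\Gamma_{ti}\Gamma_{tj}\big).$$

Here we used $|q'/q-1|\le\exp(\Gamma_{ti})-1\le\exp(\Lambda)\Gamma_{ti}$, and likewise for $q''$. This bound lets us sum out the positions $t>j$, starting from the last.

For $t\le j$ we have $q''=q$. The factor at position $j$ is

$$q'(f)\,q(e)/q(f)\le\exp(2\Gamma_{ji})\,q'(e),$$

and the factors before $j$ are those of $P(z^i)$. The sum in (9) is therefore at most $\exp(\theta_{ij})\,\mathbb P(z_i=z_j=e)$, where

$$\theta_{ij}=2\Gamma_{ji}+C\sum_{t:\,j<t\le rn}\Gamma_{ti}\Gamma_{tj}.$$

By (3) and (7), the $\theta_{ij}$ are bounded by a constant. Hence $\mathbb E[\xi_i\xi_j]\le\exp(\theta_{ij})-1\le C\theta_{ij}$. By (3) again,

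$$\sum_{i<j}\theta_{ij}\le2rn\Lambda+Crn\Lambda^2.$$

For the diagonal terms, the same factorization and (7) give

$$\mathbb E\,\xi_i^2\le1+\exp\Big(\Lambda+C\sum_{t:\,i<t\le rn}\Gamma_{ti}^2\Big)\le C.$$

Thus $\mathbb E\,\Xi^2\le Cn$.

**Step 3: Conclusion.** By (3), $M$ stochastically dominates a binomial variable with parameters $|\mathcal I|$ and $\exp(-\Lambda)$. So $\mathbb P(M<cn)\le\exp(-cn)$ for some $c>0$. By (8),

$$\mathbb P(W=x)\le\frac{\sqrt{Cn}}{cn}+\exp(-cn),$$

which proves the theorem. ∎

### B.3. Proof of Theorem 5

Let $\psi$ and $\widehat\psi$ be the square roots of the densities of $P$ and $\widehat P$ with respect to a common measure. The squared Hellinger distance is at most the KL divergence, so $\int(\widehat\psi-\psi)^2\le\varepsilon\,\mathbb E\tau$. For bounded $\varphi$,

$$\mathbb E_{\widehat P}\varphi-\mathbb E_P\varphi=\int\varphi\,(\widehat\psi-\psi)^2+2\int\varphi\,\psi\,(\widehat\psi-\psi). \tag{10}$$

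The last term has absolute value at most $2(\varepsilon\,\mathbb E\tau\,\mathbb E_P\varphi^2)^{1/2}$.

Let $\mathcal G$ be the set of sequences accepted by Algorithm 4. Under $P$ it coincides with $\{\tau\le H\}$. Put

$$\varphi_1=1(\mathcal G)\sum_{n\le\tau}(h_n-\bar h),\qquad\varphi_2=1(\mathcal G)\,\tau.$$

The centered sum has mean zero over a complete true cycle, so $|\mathbb E_P\varphi_1|\le\zeta_H\mathbb E\tau$. Also $|\varphi_1|\le H$ and $\mathbb E_P\varphi_1^2\le\sigma_h^2\,\mathbb E\tau$. By (10),

$$|\mathbb E_{\widehat P}\varphi_1|\le(\zeta_H+H\varepsilon+2\sigma_h\sqrt\varepsilon)\,\mathbb E\tau.$$

Since $\varphi_2\ge0$ and $\mathbb E_P\varphi_2^2\le H\,\mathbb E\tau$, (10) also gives

$$\mathbb E_{\widehat P}\varphi_2\ge(1-\zeta_H-2\sqrt{H\varepsilon})\,\mathbb E\tau\ge\mathbb E\tau/2.$$

In particular $\widehat P(\mathcal G)>0$. The accepted cycles are i.i.d., have at most $H$ rows, and begin and end empty. The renewal-reward theorem gives $\widehat h-\bar h=\mathbb E_{\widehat P}\varphi_1/\mathbb E_{\widehat P}\varphi_2$, and the bound follows. ∎

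## C. Proof for Section 7

*Proof of Corollary 1.* Put $\ell=\log(k/\delta)$. The hypothesis implies that $k$ exceeds $m$, $R$, $1/p$ and $1/\gamma$. Let $\mu_e$ be the rate of event $e$ while $e^-$ is nonempty, where node $0$ always counts as nonempty.

**Backlog.** The stationary law is a product of geometric laws whose parameters are the loads $\rho_i\le1-\gamma$. Poisson arrivals see this law in stationarity, and the network is monotone in its initial state. The state just before each arrival is therefore stochastically dominated by the stationary law.

A union bound shows that, with probability at least $1-\delta/8$, the population never exceeds $Cm\ell/\gamma$ in the table. By Markov's inequality applied repeatedly, all $k$ routes have length at most $CR\ell$, also with probability at least $1-\delta/8$. So $\mathcal B$ holds with probability at least $1-\delta/4$ for $B=\lceil CmR\ell^2/\gamma\rceil$.

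**Graph.** With this $B$, Theorem 3 applies with error probability $\delta/4$. Put $\eta=\epsilon\gamma/(4m^2)$ and $M=\lceil C\ell/\eta^2\rceil$. By a Chernoff bound, with probability at least $1-\delta/4$ every edge is used by at least $kp/2$ of the $k$ routes. On $\mathcal B$, every type then appears at least $kp/2-B\ge M$ times. Proposition 2 gives the graph and all queue lengths.

**Rates.** Let $T_e$ be the total time for which $e^-$ is nonempty before the $M$th occurrence of $e$. In the infinitely extended process, $T_e$ has the gamma law with shape $M$ and rate $\mu_e$. On the events above it can be computed from the table. With probability at least $1-\delta/4$, the estimates $\widehat\mu_e=M/T_e$ satisfy $|\log(\widehat\mu_e/\mu_e)|\le\eta$ for all $e$.

**Stationary law.** The traffic equations say that $(1,\rho_1,\ldots,\rho_d)$ is invariant for the Markov chain on $\{0,\ldots,d\}$ with edge rates $\mu_e$. By the Markov chain tree theorem, $\rho_i$ is a ratio of two sums of products of $d$ rates. The fitted loads therefore satisfy $|\log(\widehat\rho_i/\rho_i)|\le2d\eta$, and so

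$$|\widehat\rho_i-\rho_i|\le4d\eta\le\epsilon\gamma/m.$$

In particular, the fitted network is stable.

Geometric laws with parameters $\rho<\rho'$ are within $(\rho'-\rho)/(1-\rho)$ in total variation, as one sees by generating both from the same uniform variables. Each station thus contributes at most $\epsilon/m$, and the product laws are within $\epsilon$.

This last part of the argument uses only the ratios $\widehat\mu_e/\mu_e$ and the bound on the true loads. It therefore applies unchanged after the rates are rescaled. ∎
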